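# Spanning Trees in 3-Uniform Hypergraphs in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Las Vegas algorithm that finds a spanning tree of an unweighted 3-uniform hypergraph with $m$ edges, or reports that there is none, in expected time $\tilde O(m^{13/7})$. The same bound holds for the unweighted parity problem in graphic and cographic matroids. To our knowledge, the best bound for sparse instances has been quadratic since 1985. We derive subquadratic exact algorithms for the unweighted Steiner problem in graphs whose non-terminals are independent and of degree at most three, for feedback vertex sets in cubic graphs, and for the maximum genus of graphs of bounded degree.

## 1 Introduction

Prömel and Steger [16] based their $5/3$-approximation of Steiner trees on the spanning tree problem in 3-uniform hypergraphs. This is a case of graphic matroid parity, which Lovász [13] showed to be solvable in polynomial time. The weighted version, whose complexity was left open in [16], is polynomial by a theorem of Iwata and Kobayashi [11]. How fast the problem can be solved is much less clear, even without weights.

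For $n$ vertices and $m$ edges, Gabow and Stallmann [7] achieved time $O(mn\log^6 n)$ in 1985. The Pfaffian method of Lovász [14], which is also used in [16], leads to time $O(mn^{\omega-1})$, see Cheung, Lau and Leung [3]. Recently, Hamada and Iwata [10] gave a shortest augmenting path algorithm for linear matroid parity, and Terao [17] improved on the bound $nm$ in the graphic case. To our knowledge, none of these algorithms is subquadratic for $m=O(n)$. In contrast, subquadratic algorithms for two special cases of graphic matroid parity, matching [15] and graphic matroid intersection [7], date from the 1980s.

We solve the unweighted problem in expected time $\tilde O(m^{13/7})$, where $\tilde O$ hides factors polynomial in $\log m$. The algorithm is sequential, and it beats the bound $nm$ when $m$ is polynomially smaller than $n^{7/6}$.

The difficulty is that a single augmentation can destroy most of a search structure and change almost all fundamental cycles. We maintain only small blossoms and arrange that the damage done by an augmentation has small *rank*. Outside a few linear constraints, the search then grows undisturbed. So it either finds many augmentations or shows that the solution is almost optimal.

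Our blossoms are an algebraic form of those of Gabow and Stallmann [8], expressed through mixed skew-symmetric matrices as in Geelen and Iwata [9]. The labels follow Even and Shiloach [4]. Search structures of bounded size were used for graph matching by Fischer, Mitrović and Uitto [5]. The data structure combines binary search for exchanges, as in [2], with random fingerprints of cuts [12] and of tree paths [17].

## 2 Spanning Trees in 3-Uniform Hypergraphs

A set of triples is a *forest* if its vertex–edge incidence graph is acyclic. It is a *spanning tree* if it also connects all vertices. We study the following more general problem.

**Graphic Matroid Parity**
*Input:* A multigraph $G=(V,E)$ whose edges are partitioned into $m$ pairs.
*Output:* A largest *matching*, that is, a largest set of pairs whose union is a forest.

**Fact 1.** (cf. [16]) *Replace each triple $\{u,v,w\}$ of a hypergraph on $n$ vertices by the pair $\{uv,uw\}$. Then forests correspond to matchings, and spanning trees to matchings with $(n-1)/2$ pairs.* □

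We may assume $|V|\le 4m$. Let $\nu$ be the size of a largest matching, and let $\delta(M)=\nu-|M|$. We use the augmentation step of Gabow and Stallmann as a subroutine.

**Theorem 2.** [7] *Given an instance with $m$ pairs and a matching $M$, one can in time $O(m\log^6m)$ find a matching with $|M|+1$ pairs or establish that $M$ is largest.* □

### Tableaux

We work over $\mathbb F=GF(2)$ and identify edges with unit vectors. Extend a matching $M$ to a spanning tree $F$ on $V$ by a set $H$ of new, unpaired edges, called *holes*. The *tableau* $T$ is the matrix indexed by $E\cup H$ in which $T_{ef}=1$ if and only if one of $e,f$ is a non-tree edge and the other is a tree edge on its fundamental cycle. It is alternating, that is, symmetric with zero diagonal. We write $T(\alpha,\beta)=\alpha^{\top}T\beta$, and $T[X]$ for a principal submatrix. The rule for pivoting is standard.

**Fact 3.** *$F\triangle X$ is a spanning tree if and only if $T[X]$ is nonsingular. With $Y$ the complement of $X$, its tableau $T'$ then satisfies*
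$$T'[X,Y]=T[X]^{-1}T[X,Y],\qquad T'[Y]=T[Y]+T[Y,X]\,T[X]^{-1}T[X,Y].\qquad\square$$

If such a set $X$ consists of two holes and some pairs, the exchange enlarges $M$ by one pair. We call this an *augmentation*, and we discard the two holes.

Take an indeterminate $x_b$ for each pair $b$. Given an alternating matrix $A$ over $\mathbb F$ with index set $I$, form $\hat A$ by adding $x_b$ in the two off-diagonal positions of each pair $b\subseteq I$. Then
$$\operatorname{pf}\hat A=\sum_P\Big(\prod_{b\in P}x_b\Big)\operatorname{pf}A\big[I\setminus\textstyle\bigcup P\big],\tag{1}$$
where $P$ runs over the sets of pairs in $I$. Let $N=\hat T$. By (1), $N[B]$ is nonsingular whenever $B$ is a union of pairs. The indeterminates occur only in the proofs, where we extend scalars to $\mathbb F(x)$ as needed.

### Blossoms

A *blossom* is a union $B$ of pairs together with a nonzero vector $p_B\in\mathbb F^B$ such that $\eta_B:=N[B]^{-1}p_B$ satisfies
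$$f^{\top}\eta_B\ne0\qquad\text{for all } f\in\mathbb F^B\setminus\{0,p_B\}.\tag{2}$$
Let $O_B=\{\alpha\in\mathbb F^B: p_B^{\top}\alpha=0\}$. The radical of the form $N$ on $O_B$ is spanned by $\eta_B$. Hence (2) depends only on the restriction of $T$ to $O_B$. Each blossom comes with a *tip* $t_B\in B$ satisfying $p_B(t_B)=1$, and with a basis of $O_B$ whose members are called *ports*. Every port will be a sum of at most two edges.

A *system* is a family of disjoint blossoms such that the spaces $O_B$ are orthogonal under $T$ to each other and to $\mathbb F^H$. For a subfamily $\mathcal B$ put
$$O(\mathcal B)=\mathbb F^H\oplus\bigoplus_{B\in\mathcal B}O_B.$$
For the whole system, the vectors of this space are called *outer*. If $\alpha$ is outer, then $T\alpha$ vanishes on $H$. If moreover $\alpha$ vanishes on $B$, then $T\alpha$ restricted to $B$ is $0$ or $p_B$.

Let $\mathcal B$ be a subfamily with union $U$. An *extension* is an alternating matrix $A$ over $\mathbb F$, indexed by a disjoint union $U\cup S\cup Z$, such that $A[U]=T[U]$, $A[S]=0$, and $A(s,O_B)=0$ for all $s\in S$ and $B\in\mathcal B$. Let $W$ be the span of $Z$ and the tips of $\mathcal B$. The *forms* of $B$ are the coordinate $w\mapsto w(t_B)$ and the linear forms $A(\alpha,\cdot)$ for the ports $\alpha$ of $B$.

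**Lemma 4.** *Let $A$ be an extension.*

*(i) If $|S|>|Z|$, then $\hat A$ is singular.*

*(ii) Suppose that the forms $A(s,\cdot)$, $s\in S$, together with one suitable form of each $B\in\mathcal B$, are a basis of the dual of $W$. Then $\hat A$ is nonsingular.*

*Proof.* Write $O_B=\langle\eta_B\rangle\oplus O'_B$, and let $\Lambda$ be the span of $S$ and all $\eta_B$. The whole space is $\Lambda\oplus\bigoplus_B O'_B\oplus W$. In this decomposition $\hat A$ becomes
$$\begin{pmatrix}0&0&C\\0&A'&*\\C^{\top}&*&*\end{pmatrix}$$
with $A'$ nonsingular. The matrix $C$ has $|S|+|\mathcal B|$ rows and $|Z|+|\mathcal B|$ columns, which proves (i).

For (ii) we show $\det C\ne0$. Expand $\eta_B=\sum_\alpha y_\alpha\alpha$ in the ports of $B$. The row of $\eta_B$ in $C$ is a combination of the forms of $B$. Its coefficients are the $y_\alpha$ and, for the coordinate form, $d_B=1+\sum_\alpha y_\alpha T(\alpha,t_B)$.

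By (2), the $y_\alpha$ are linearly independent over $\mathbb F$. They have negative degree, as do all entries of $N[B]^{-1}$, so they remain independent together with $d_B$. Different blossoms involve different indeterminates. Thus the products of one coefficient per blossom are linearly independent. By multilinearity, $\det C$ is a combination of these products, and the assumption says that one of them occurs with a nonzero factor. □

A blossom *sees* a vector if one of its forms is nonzero on it.

**Lemma 5.** *Let $W'\subseteq W$ have a basis consisting of a vector $q$ and vectors $q_B$, $B\in\mathcal B$. Assume that each $B$ has a form which is $1$ on $q_B$ and $0$ on the other basis vectors. Let $f$ be a linear form such that $f(q)=1$, or such that there are $B_1,\dots,B_r\in\mathcal B$ for which $f(q_{B_1})=1$, each $B_i$ with $i<r$ sees $q_{B_{i+1}}$, and $B_r$ sees $q$. Then $f$ and one suitable form of each $B$ are a basis of the dual of $W'$.*

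*Proof.* Take a shortest sequence, possibly the empty one. For its members choose forms that are nonzero on the next vector. Together with $f$, they give a triangular matrix with unit diagonal on $q_{B_1},\dots,q_{B_r},q$. For the remaining blossoms choose the forms from the assumption. □

The next lemma is our certificate of near-optimality.

**Lemma 6.** *Let $\mathcal B$ be a subfamily with union $U$, and let $\rho$ be the rank of the map $\alpha\mapsto(T\alpha)|_{E\setminus U}$ on $O(\mathcal B)$. Then $2\delta(M)\le\rho$.*

*Proof.* Let $u_b,v_b\in\mathbb F^F$ represent the edges of $b$ in the basis $F$. Eliminating the non-tree indices from $N$ leaves the matrix $\sum_b x_b^{\pm1}(u_bv_b^{\top}+v_bu_b^{\top})$. Its coefficients are algebraically independent. Specializing them to the incidence vector of a largest matching shows that its rank is at least $2\nu$. Hence $\dim\ker N\le|H|-2\delta(M)$.

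Now let $\xi$ lie in the span of $H$ and the vectors $\eta_B$, $B\in\mathcal B$, which has dimension $|H|+|\mathcal B|$. Then $N\xi$ vanishes on $H$, is a multiple of $p_B$ on each $B\in\mathcal B$, and equals $T\xi$ on $E\setminus U$. So $N$ has rank at most $|\mathcal B|+\rho$ on this span, and $\dim\ker N\ge|H|-\rho$. □

### Adding a pair

From now on, forms refer to $T$ unless an extension is specified. A hole $h$ sees $w$ if $T(h,w)=1$. The *plain digraph* has an arc from a hole or blossom to $B$ whenever it sees $t_B$.

Let $b=\{b_1,b_2\}$ be a pair in no blossom. A *stem* consists of a hole $\alpha_0$ and ports $\alpha_1,\dots,\alpha_k$ of distinct blossoms $B_1,\dots,B_k$ such that, with $z_i=t_{B_i}$ and $z_{k+1}=b_1$,
$$T(\alpha_i,z_{i+1})=1,\qquad T(\alpha_i,z_l)=0\quad\text{for } l>i+1.$$
Let $J$ be the span of $z_1,\dots,z_{k+1}$. The matrix $(T(\alpha_i,z_l))$ is triangular and nonsingular, so the following vectors are well defined.

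- $q$ is the vector of $b_2+J$ orthogonal to all $\alpha_i$.
- For $B$ not on the stem, $q_B$ is the vector of $t_B+J$ orthogonal to all $\alpha_i$.
- $q_{B_i}$ is the vector of $J$ with $T(\alpha_i,q_{B_i})=1$ that is orthogonal to all other $\alpha_l$.

The *residual digraph* has an arc from a hole or blossom to $B$ whenever it sees $q_B$, and an arc to a sink whenever it sees $q$. No arc leaves $\alpha_0$.

The vectors $q,q_B$ are independent, and they have forms as required in Lemma 5. Indeed, take $T(\alpha_i,\cdot)$ for $B_i$ and the coordinate form for every other blossom.

**Lemma 7.** *Suppose that no hole reaches the sink. Let $\mathcal Y$ be the set of blossoms that do reach it, and suppose that each of them is reachable from a hole in the plain digraph. Let $\alpha_i$ be the last member of the stem that is not a port of a blossom in $\mathcal Y$. Put*
$$D=b\cup\textstyle\bigcup\mathcal Y,\qquad p=(T\alpha_i)|_D,\qquad t=z_{i+1}.$$
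*Then $(D,p)$ is a blossom with tip $t$, and replacing $\mathcal Y$ by $D$ gives a system.*

*Proof.* Let $W$ be the span of $b_1,b_2$ and the tips of $\mathcal Y$. Let $W'$ be the span of $q$ and the $q_B$, $B\in\mathcal Y$. No hole and no blossom outside $\mathcal Y$ sees a vector of $W'$. In particular, the coordinates of the outside tips vanish on $W'$, so $W'$ is a hyperplane of $W$.

Hence $W'\oplus\bigoplus_{B\in\mathcal Y}O_B$ is a hyperplane of $\mathbb F^D$, orthogonal to all holes and all outside ports. Since $p(t)=1$, it is the kernel of $p$. This proves the orthogonality required of a system.

To verify (2), let $f\in\mathbb F^D\setminus\{0,p\}$. Border $N[D]$ by two new indices with rows $p$ and $f$ and a zero entry between them. The Pfaffian of this matrix is $\operatorname{pf}N[D]\cdot f^{\top}N[D]^{-1}p$, so we must show that the matrix is nonsingular.

Suppose first that $f$ vanishes on all $O_B$, $B\in\mathcal Y$. Then the matrix is $\hat A$ for an extension with $S=\{p,f\}$ and $Z=b$. The form $f$ is nonzero on $W'$, and every member of $\mathcal Y$ reaches the sink within $\mathcal Y$. Lemma 5 gives a basis of the dual of $W'$, which $p$ completes to a basis of the dual of $W$. Lemma 4(ii) applies.

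Otherwise, $f$ is nonzero on a port of some $B\in\mathcal Y$. By (1), it suffices to prove nonsingularity after deleting $b$. What remains is $\hat A$ for an extension with $S=\{p\}$ and $Z=\{f\}$, in which $B$ sees the index $f$. Take a plain path from a hole to $B$. The hole or port $\alpha$ by which it last enters $\mathcal Y$ satisfies $(T\alpha)|_D=p$. So Lemma 5 applies to the form $p$ and the rest of this path, with the tips and the index $f$ as basis. Lemma 4(ii) completes the proof. □

As ports of $D$ we keep the old ports. We add $z+p(z)t$ for each $z\ne t$ among $b_1,b_2$ and the tips of $\mathcal Y$. The case $\mathcal Y=\emptyset$ is allowed.

**Lemma 8.** *Suppose that a residual walk leads from a hole $h$ to the sink. Let $\mathcal B$ consist of the blossoms on this walk and on the stem, and let $U$ be their union. Then there is an augmentation $X\subseteq\{\alpha_0,h\}\cup b\cup U$. After any such augmentation, the blossoms outside $\mathcal B$ form a system.*

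*Proof.* Consider the extension given by $T$ with $S=\{\alpha_0,h\}$ and $Z=b$. The vectors $q$ and $q_B$, $B\in\mathcal B$, span the hyperplane of $W$ on which $T(\alpha_0,\cdot)$ vanishes. By Lemma 5 with $f=T(h,\cdot)$ and Lemma 4(ii), $N[S\cup b\cup U]$ is nonsingular. Now (1) and Fact 3 give $X$.

Let $\alpha,\beta$ be outer vectors that vanish on $S\cup U$. Enlarge $S$ by two indices with rows $T\alpha$ and $T\beta$ and a zero entry between them. The result is an extension with $|S|=4>|Z|$. By Lemma 4(i) and (1), the matrix $T[X]$ bordered by these two rows is singular. This means
$$(T\alpha)|_X^{\top}\,T[X]^{-1}\,(T\beta)|_X=0.$$
Fact 3 gives $T'(\alpha,\beta)=T(\alpha,\beta)$, so both orthogonality and (2) are preserved. □

To find $X$, contract the tree edges and delete the non-tree edges outside $\{\alpha_0,h\}\cup b\cup U$. Then apply Theorem 2 to the pairs of this minor.

### The algorithm

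A phase has a parameter $L\ge2$ and consists of rounds $j=1,\dots,L$. Holes have label $0$, and blossoms have positive labels. In round $j$, a blossom is *live* if its label is at most $j$ and *dead* if its label is $j+1$. To *dissolve* a blossom is to remove it from the system. Its pairs stay in the instance.

A *search* from a hole or live blossom $C$, in either digraph, uses a stack that initially contains $C$. If a hole is on top, the search succeeds and returns the stack. Otherwise, let $B$ be on top. If $B$ has an in-neighbour with a smaller label, push that in-neighbour. If not, raise the label of $B$ by one and pop $B$. As an exception, $C$ stays on the stack until it is dead, and then the search fails.

A returned stack is a path from a hole to $C$ with at most $L$ blossoms. Later searches in the same digraph never raise a label on this path, by induction along it.

**Algorithm 9** (ONE PHASE)
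*Input:* A matching $M$ and an integer $L\ge2$.
*Output:* A matching that is at least as large.

Choose holes and start with the empty system. In each round $j=1,\dots,L$, visit every pair $b$ once. If $b$ lies in no blossom, proceed as follows.

1. While some hole or live blossom sees an edge of $b$, run a plain search from it, until a search succeeds. If none succeeds, dissolve the dead blossoms and go to the next pair. Otherwise call that edge $b_1$ and shortcut the path to a stem.
2. Traverse the residual digraph backwards from the sink, listing the holes and live blossoms encountered. Before listing a blossom, run a plain search from it, and ignore it if it dies. Stop early if a hole is listed or if the listed blossoms contain at least $L^3$ pairs.
3. If the traversal did not stop early, dissolve the dead blossoms and merge the listed ones with $b$ by Lemma 7. The new label is the minimum of $j$ and their labels. Go to the next pair.
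4. Otherwise make a *trial*: run residual searches from the listed items, in the order of listing, until one succeeds.
   - If one succeeds, continue the returned path to the sink along the traversal tree and augment by Lemma 8. Dissolve the blossoms of $\mathcal B$ and all dead blossoms. Go to the next pair.
   - If none succeeds, dissolve the dead blossoms and return to step 1.

Interrupt the phase as soon as it has made at least $m/L^2$ augmentations.

By Lemmas 7 and 8, the blossoms always form a system. Each has at most $L^3$ pairs. In a successful trial, the continuation to the sink passes through items listed earlier, and these are dead. Hence:

> (∗) A blossom is dissolved only if it is dead, or lies on the stem or the returned residual stack of a trial.

Pairs enter the system at most $mL$ times in total, and an unsuccessful trial removes at least $L^3$ of them. So a phase has at most $m/L^2$ unsuccessful trials.

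### Progress

Fix a phase that is not interrupted. It has at most $2m/L^2$ trials. For each trial, record the following linear forms in $\alpha$, using the tableau at the time of that trial:

- $T(\alpha,b_1)$ and $T(\alpha,b_2)$;
- $T(\alpha,t_B)$ for each blossom $B$ on the stem or on the returned residual stack, if there is one;
- $\alpha(h)$ for the holes $h$ at which these paths start.

Here we keep the initial index set, giving discarded holes zero rows and columns. Let $Q$ be the common kernel of all forms recorded during the entire phase. Then
$$\operatorname{codim}Q\le(2L+4)\cdot\frac{2m}{L^2}\le\frac{8m}{L}.\tag{3}$$

Put $\Sigma_0=\emptyset$. For $0\le i<L$ consider the end of round $i$, where $i=0$ means the start of the phase. Let $\mathcal A_i$ consist of the blossoms that meet $\Sigma_i$ at this moment. With the tableau of this moment, define
$$P_i=Q\cap O(\mathcal A_i),\qquad \Sigma_{i+1}=\Sigma_i\cup\bigcup_{\alpha\in P_i}\operatorname{supp}(T\alpha)\subseteq E.$$

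**Lemma 10.** *For $1\le i\le L$, the following hold from the start of round $i$ on.*

*(a) For $\alpha\in P_{i-1}$, the vector $T\alpha$ does not change.*

*(b) A blossom that meets $\Sigma_i$ has label at most $i$ and is not dissolved.*

*(c) From the end of round $i$ on, $\Sigma_i$ is covered by blossoms.*

*Proof.* We use induction on $i$ and, for fixed $i$, on time. The members of $\mathcal A_{i-1}$ can only be merged, which preserves their ports. No hole in the support of a vector of $Q$ is discarded. Thus each $\alpha\in P_{i-1}$ is always a sum of holes and of ports of blossoms that meet $\Sigma_{i-1}$. All of these have label at most $i-1$.

For (b), we need only consider a blossom $B$ that meets $\Sigma_i$ but not $\Sigma_{i-1}$. By (a), some $\alpha\in P_{i-1}$ has $(T\alpha)|_B\ne0$. Since $\alpha$ is outer and vanishes on $B$, we get $T(\alpha,t_B)=1$. As $\alpha\in Q$, the blossom $B$ lies neither on the stem nor on the returned stack of a trial.

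During a trial, $T(\alpha,\cdot)$ vanishes on $J$, so also $T(\alpha,q_B)=1$. In every search, therefore, some summand of $\alpha$ provides an in-neighbour of $B$ with label at most $i-1$. So the label of $B$ is never raised above $i$.

A blossom created in round $i$ has label at most $i$. One that is created later and meets $\Sigma_i$ contains, by (c), an older blossom meeting $\Sigma_i$, so its label is at most $i$ as well. Now (∗) proves (b).

For (a), consider an augmentation $X$. The vector $\alpha$ vanishes on $X$. So does $T\alpha$: on the holes because $\alpha$ is outer, on $b$ because $\alpha\in Q$, and on the dissolved blossoms by (b). Fact 3 gives $T'\alpha=T\alpha$.

For (c), let a pair $b$ meet $\Sigma_i\setminus\Sigma_{i-1}$ and lie in no blossom when it is visited in round $i$. Some $\alpha\in P_{i-1}$ has $(T\alpha)|_b\ne0$. Its summands do not die, so step 1 finds a stem. No trial is made for $b$, because $\alpha\in Q$. Hence step 3 puts $b$ into a blossom. By (b), an edge of $\Sigma_i$ that is covered stays covered. □

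**Corollary 11.** *A phase that is not interrupted ends with $\delta(M)\le5m/L$.*

*Proof.* Choose $i<L$ with $|\Sigma_{i+1}\setminus\Sigma_i|\le2m/L$, and apply Lemma 6 to $\mathcal A_i$ at the end of round $i$. By Lemma 10(c), $\mathcal A_i$ covers $\Sigma_i$. So the map in Lemma 6 sends $P_i$ to vectors supported on $\Sigma_{i+1}\setminus\Sigma_i$. Together with (3), this gives $\rho\le2m/L+8m/L$. □

### Running time

**Lemma 12.** *For $2\le L\le m^{1/5}$, a phase can be carried out in time $\tilde O(m^{3/2}L^{3/2})$, with error probability at most $1/m^2$.*

*Proof.* We first count operations. Consider the sum of $j+1-\operatorname{label}(B)$ over all blossoms. It increases by at most $m$ when a round starts and by at most one in step 3, and every raise decreases it. So there are $O(mL)$ raises. Step 1 is started $O(mL)$ times.

At most $mL$ blossoms are created. A listed blossom disappears unless a successful trial follows. There are $O(m/L^2)$ successful trials, each with $O(L^3)$ listed items. Hence there are $O(mL)$ listings in total.

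A *query* asks for a hole or port $\alpha$ with $T(\alpha,w)=1$ for a given vector $w$, subject to conditions on its label and on whether it is listed. Coordinate forms are checked directly on the support of $w$. Every push is either followed by a raise of the pushed blossom or is part of a returned stack. Successful plain searches number $O(mL)$, and successful residual searches number $O(m/L^2)$. Consequently there are

- $O(mL^2)$ queries in which $w$ is a single edge, and
- $O(mL)$ residual queries, in which $w$ is a sum of $O(L)$ edges.

All pairs of an augmentation except $b$ lie in dissolved blossoms. Therefore $O(mL)$ edges are exchanged in total.

Next we describe the data structure. A *register* stores the tree $F$ and a weight $y(e)\in\mathbb F^\kappa$ for each edge, where $\kappa=O(\log m)$. On request it reports $(Ty)(e)$. For a non-tree edge, this is a sum along a tree path. For a tree edge, it is the sum, over the vertices on one side of $e$, of the weights of their incident non-tree edges. Dynamic trees [1] support these requests, as well as weight changes, links and cuts, in time $\tilde O(1)$.

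Give each hole and each new port $\alpha$ an independent uniform vector $r_\alpha\in\mathbb F^\kappa$. Divide the holes and ports into $O(L)$ classes according to label and listing status. Store each class in an array, filling a vacated position with the last entry.

Let $\sigma=\lceil\sqrt{m/L}\rceil$, so that $\sigma\ge L$. Over the positions of each array place a binary tree of depth $O(\log m)$ whose leaves are intervals of length $\sigma$. Each nonempty node gets a register with weights $y=\sum r_\alpha\alpha$, summed over its entries. A pool of $\tilde O(m/\sigma)$ registers suffices. All of them, including the unused ones, are kept up to date with $F$. Inserting, deleting or moving an entry takes time $\tilde O(1)$.

A register evaluates $\sum r_\alpha T(\alpha,w)$. This is zero if no entry of its node answers the query, and otherwise nonzero with probability $1-2^{-\kappa}$. To answer a query, test the roots of the admissible classes, descend to the first leaf with a nonzero value, and scan that leaf. Individual entries of $T$ are obtained from one further register. The cost is $\tilde O(\sigma)$ per edge of $w$.

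With error-free tests the run is deterministic, and it makes polynomially many tests. A union bound over these fixed tests gives the error probability for suitable $\kappa$.

The queries cost $\tilde O(mL^2\sigma)$. Initializing the registers and exchanging edges in all of them costs $\tilde O(mL\cdot m/\sigma)$. Both bounds are $\tilde O(m^{3/2}L^{3/2})$.

The remaining work is smaller. Computing a stem, or one of the vectors $q,q_B$, takes time $\tilde O(L^2)$. A raise, listing, merge or dissolution moves $O(L^3)$ ports. The minor used after Lemma 8 is found by temporarily cutting its tree edges in a dynamic tree, so finding $X$ takes time $\tilde O(|U|+1)$. The total is $\tilde O(mL^4)$, which is within the bound because $L\le m^{1/5}$. □

**Theorem 13.** *Unweighted graphic matroid parity with $m$ pairs can be solved by a Las Vegas algorithm in expected time $\tilde O(m^{13/7})$.*

*Proof.* Start with $M=\emptyset$. For $L=2,4,8,\dots$, up to the largest power of two not exceeding $m^{1/7}$, repeat Algorithm 9 until a phase is not interrupted.

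When a value of $L$ is first used, we have $\delta(M)\le10m/L$. This is trivial for $L=2$ and otherwise follows from Corollary 11. Each interrupted phase gains at least $m/L^2$ pairs, so there are at most $10L+1$ phases with this value. By Lemma 12, the total time is
$$\sum_L\tilde O(m^{3/2}L^{5/2})=\tilde O(m^{13/7}).$$
Afterwards $\delta(M)=O(m^{6/7})$, and repeated use of Theorem 2 finishes in time $\tilde O(m^{13/7})$.

Whether $M$ is a matching is easily checked, and the last call to Theorem 2 establishes optimality. We restart if a check fails or the time bound is exceeded. □

**Corollary 14.** *In an unweighted 3-uniform hypergraph with $m$ edges, a largest forest, and hence a spanning tree if one exists, can be found in expected time $\tilde O(m^{13/7})$.* □

## 3 Exact Algorithms for Steiner Trees and Related Problems

Given a connected graph and a set $K$ of terminals, a *Steiner minimum tree* is a subtree that contains $K$ and has as few edges as possible.

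**Corollary 15.** *Suppose that the non-terminals of an unweighted connected graph with $m$ edges are pairwise nonadjacent and have degree at most three. Then a Steiner minimum tree can be found in expected time $\tilde O(m^{13/7})$.*

*Proof.* A tree with $s$ non-terminals has $|K|+s-1$ edges, so we must minimize $s$. Contract the components of the subgraph induced by $K$, and let $k$ be their number. Each non-terminal becomes a hyperedge of size at most three. Let $\nu$ be the size of a largest forest of triples.

Completing such a forest greedily connects the hypergraph with at most $\nu+(k-1-2\nu)=k-1-\nu$ hyperedges. Conversely, add the $s$ hyperedges of any solution one at a time. Those that reduce the number of components by two form a forest, so $k-1\le s+\nu$. □

In *cographic* matroid parity one seeks a largest set of pairs whose deletion does not increase the number of components.

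**Corollary 16.** *Unweighted cographic matroid parity with $m$ pairs can be solved in expected time $\tilde O(m^{13/7})$.*

*Proof.* Let $r$ be the rank of the graph and $\nu^*$ the cographic optimum. Extend a largest matching to a maximal forest. The $r-2\nu$ added edges belong to different pairs. Hence $m-r+\nu$ pairs avoid the forest, and these form a feasible solution. The same argument in the dual matroid gives $\nu\ge m-(2m-r)+\nu^*$, so the solution is optimal. □

Ueno, Kajitani and Gotoh [18] reduce the feedback vertex set problem in cubic graphs to cographic parity with one pair per vertex. An optimal set consists of the vertices of an optimal parity solution, together with one end of each edge outside a maximal forest of the remaining graph. Furst, Gross and McGeoch [6] reduce the maximum genus to cographic parity with one pair for every two adjacent edges. We obtain the following.

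**Corollary 17.** *A minimum feedback vertex set of an unweighted cubic graph on $n$ vertices, and the maximum genus of a connected graph of bounded degree on $n$ vertices, can be computed in expected time $\tilde O(n^{13/7})$.* □

*Remark.* The proof does not cover the weighted spanning tree problem of [16]. Algorithm 9 accepts any augmentation that it finds, and it dissolves blossoms without regard to dual variables. We leave open whether small integer weights can also be handled in subquadratic time.
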